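# A SHORT PROOF OF THE CHARACTERIZATIONS OF STABLE AND TOTAL FENCHEL DUALITY IN LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fang, López, and López characterized stable Fenchel duality for $\inf_{x\in X}\{f(x)+g(Ax)\}$ by an inclusion between epigraphs of conjugate functions. We prove their theorem in a few lines from Young's inequality. The functions $f$ and $g$ are only assumed proper, with $f+g\circ A\not\equiv+\infty$, and the linear operator $A$ may be discontinuous. Their characterizations of strong and total duality come from the same chain of inequalities. The proof does not need the dual functions to be conjugates. Hence, when the dual problem is feasible, the converse duality theorems follow by a substitution, without lower semicontinuity. For total converse duality this yields a corrected statement, and an example shows that the correction is needed.

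**Key words.** stable Fenchel duality, total duality, converse duality, Young's inequality

**AMS subject classifications.** Primary, 49N15, 90C25; Secondary, 90C46

**1. Introduction.** Consider real locally convex Hausdorff spaces $X$ and $Y$, proper functions $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$, and a linear map $A:X\to Y$ for which $f+g\circ A$ is finite somewhere. Write $Y_A^*$ for the space of those $y^*\in Y^*$ such that $A^*y^*:=y^*\circ A$ is continuous. Each $p\in X^*$ gives a pair of problems

$$(1.1)\qquad (P_p)\quad \inf_{x\in X}\{f(x)+g(Ax)-\langle p,x\rangle\},$$

$$(1.2)\qquad (D_p)\quad \sup_{y^*\in Y_A^*}\{-f^*(p-A^*y^*)-g^*(y^*)\}.$$

*Strong duality* holds at $p$ if the two values agree and $(D_p)$ has an optimal solution. It is *stable* if it holds at every $p$, and *total* at $p$ if $(P_p)$ has an optimal solution as well. *Converse duality* asks for equal values and a primal optimal solution.

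The main theorem of Li, Fang, López, and López [11, Theorem 4.6] says that stable duality is equivalent to the condition

$$(1.3)\qquad (CC)_A:\quad \operatorname{epi}(f+g\circ A)^*\subseteq \operatorname{epi}f^*+(A^*\times\mathrm{id}_{\mathbb R})(\operatorname{epi}g^*),$$

where $g^*$ is restricted to $Y_A^*$. It follows earlier work on epigraph conditions for lower semicontinuous (lsc) convex functions by Burachik, Jeyakumar, and Wu [4, 5] and by Boţ and Wanka [3].

The proof in [11] passes through a second condition, $(FRC)_A$, on an infimal convolution with an image function. That condition is put in three equivalent forms, identified with strong duality at $0$, and then translated to each $p$. Converse duality is developed separately. The reason given in [11, sect. 6] is that the usual exchange of the primal and dual problems [1, 3, 12] relies on $f^{**}=f$, $g^{**}=g$, and the continuity of $A$.

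Several later papers are close to our subject. Boncea and Grad [2] characterize $\varepsilon$-duality gap statements for composed problems through epigraphs and $\varepsilon$-subdifferentials. Dinh, Goberna, López, and Volle [7] treat general perturbation functions without convexity, using $\varepsilon$-minimizers and inverse subdifferentials. Fajardo, Grad, and Vidal [10, sect. 3] treat converse duality as strong duality for the reversed pair. They assume even convexity and prove a second series of lemmas for that pair.

The proof given here uses no infimal convolution, image function, translation, or approximation. It also uses nothing about $f^*$ and $g^*$ except Young's inequality. Unlike conjugacy, that inequality is symmetric in its two functions, so the primal and dual data can be exchanged even when $f^{**}\ne f$. The direct and converse theorems thus become two instances of one statement, which is proved once.

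The ingredients are classical. Pairs of functions satisfying Young's inequality are Moreau's *fonctions sur-duales* (see [6, sect. 3.4] and [13, sect. 12]). Identity (2.3) below is the calculation behind the extremality relations of [9, Chapter III] and [13, sect. 31]. Splitting a point of a sum of epigraphs, as in (3.3), is a standard step (see [3, 8, 11]), and the description (2.5) of strong duality appears in [7, sect. 4]. Our contribution is to reduce the proofs to these steps and to drop conjugacy from them, which removes the need for a separate converse theory.

**2. Notations and preliminary results.** Put $\overline{\mathbb R}:=\mathbb R\cup\{+\infty\}$. For $\varphi:X\to\overline{\mathbb R}$, let $\operatorname{dom}\varphi:=\{x:\varphi(x)<+\infty\}$ and $\operatorname{epi}\varphi:=\{(x,r)\in X\times\mathbb R:\varphi(x)\le r\}$. The function is *proper* if its domain is nonempty. If $\varphi$ is proper and $X$ is paired with a second vector space by a bilinear form, we set, for $u$ in that space,

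$$\varphi^*(u):=\sup_{x\in X}\{\langle u,x\rangle-\varphi(x)\},\qquad \partial\varphi(x):=\{u:\varphi(x)+\varphi^*(u)=\langle u,x\rangle\}.$$

An *optimal solution* is a point where the objective equals the optimal value, finite or not. In particular, every point solves a dual problem whose objective is identically $-\infty$. This is also how [11] treats infinite values.

DEFINITION 2.1. *Let $X,Y$ be real vector spaces, let $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$, and let $A:X\to Y$ be linear. Let $X^\sharp,Y^\sharp$ be real vector spaces paired with $X,Y$ by bilinear forms, which need not separate points. A* companion *of $(f,g,A)$ is a triple $(f^\sharp,g^\sharp,A^\sharp)$, with $f^\sharp:X^\sharp\to\overline{\mathbb R}$, $g^\sharp:Y^\sharp\to\overline{\mathbb R}$, and $A^\sharp:Y^\sharp\to X^\sharp$ linear, such that for all $x,y,u,w$,*

$$(2.1)\qquad \langle A^\sharp w,x\rangle=\langle w,Ax\rangle,$$

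$$(2.2)\qquad \begin{aligned}\Delta_f(x,u)&:=f(x)+f^\sharp(u)-\langle u,x\rangle\ge0,\\ \Delta_g(y,w)&:=g(y)+g^\sharp(w)-\langle w,y\rangle\ge0.\end{aligned}$$

In the setting of section 1, $(f^*,g^*|_{Y_A^*},A^*)$ is a companion, with $X^\sharp=X^*$ and $Y^\sharp=Y_A^*$. Indeed, conjugates of proper functions never take the value $-\infty$, and (2.2) is Young's inequality. We call it the *conjugate companion*. Until section 5, the reader may read $\sharp$ as $*$.

Fix a triple and a companion, and assume that $h:=f+g\circ A$ is proper. For $p\in X^\sharp$, put

$$\psi_p(w):=f^\sharp(p-A^\sharp w)+g^\sharp(w).$$

Let $(P_p)$ be the problem of minimizing $h-\langle p,\cdot\rangle$, whose value is $-h^*(p)$. Let $(D_p)$ be that of maximizing $-\psi_p$. For the conjugate companion these are (1.1) and (1.2). Let $S$ be the set of $p\in X^\sharp$ at which strong duality holds.

Adding the two expressions in (2.2) and using (2.1) gives

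$$(2.3)\qquad h(x)-\langle p,x\rangle+\psi_p(w)=\Delta_f(x,p-A^\sharp w)+\Delta_g(Ax,w)\ge0.$$

Therefore, for all $x\in\operatorname{dom}h$ and $w\in Y^\sharp$,

$$(2.4)\qquad -\infty<\langle p,x\rangle-h(x)\le h^*(p)\le\psi_p(w).$$

The last inequality is weak duality. Strong duality means that it is an equality for some $w$, so

$$(2.5)\qquad p\in S\iff \psi_p(w)\le h^*(p)\ \text{ for some }w\in Y^\sharp.$$

**3. Stable Fenchel duality.** In this section we compare $\operatorname{epi}h^*$ with the set

$$(3.1)\qquad K:=\operatorname{epi}f^\sharp+\{(A^\sharp w,t):(w,t)\in\operatorname{epi}g^\sharp\}.$$

For the conjugate companion, $K$ is the right-hand side of (1.3).

THEOREM 3.1. *For each $p\in X^\sharp$,*

$$(3.2)\qquad p\in S\iff \operatorname{epi}h^*\cap(\{p\}\times\mathbb R)\subseteq K.$$

*Consequently, $S=X^\sharp$ if and only if $\operatorname{epi}h^*\subseteq K$.*

*Proof.* For real $r$,

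$$(3.3)\qquad (p,r)\in K\iff\psi_p(w)\le r\ \text{ for some }w\in Y^\sharp.$$

Indeed, $(p,r)\in K$ means that $f^\sharp(p-A^\sharp w)\le r-t$ and $g^\sharp(w)\le t$ for some $w$ and some real $t$. Add these inequalities for one implication, and take $t=g^\sharp(w)$ for the other.

If $h^*(p)=+\infty$, both sides of (3.2) hold, the left by (2.5) and the right vacuously. Otherwise $h^*(p)$ is real, by (2.4). By (3.3), the right side then asks that $\psi_p(w)\le r$ be solvable for every $r\ge h^*(p)$. This holds exactly when it is solvable for $r=h^*(p)$, which is (2.5). □

For the conjugate companion, this is the main theorem of [11].

THEOREM 3.2 ([11, Theorem 4.6]). *Let $X,Y$ be real locally convex Hausdorff spaces, let $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ be proper, and let $A:X\to Y$ be linear, with $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. Then $(CC)_A$ holds if and only if, for every $p\in X^*$, problems (1.1) and (1.2) have the same value and (1.2) has an optimal solution.*

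*Remark 3.1.* By (2.4) and (3.3), $K\subseteq\operatorname{epi}h^*$ always holds, so $(CC)_A$ may be written as an equality. We have not assumed that $f^*$ or $g^*$ is proper. Convexity was not used either, in agreement with [11, Remark 6.4].

The condition $(FRC)_A$ played no part in the proof, but its characterization is easily recovered. Put

$$G(u):=\inf\{g^\sharp(w):A^\sharp w=u\},\qquad m:=\inf_{u\in X^\sharp}\{f^\sharp(-u)+G(u)\}.$$

The sums are well defined, since (2.1) and (2.2) give $G(u)\ge\langle u,x\rangle-g(Ax)>-\infty$ for $x\in\operatorname{dom}h$.

DEFINITION 3.3. *Condition $(FRC)$ holds if $m\le h^*(0)$ and the infimum defining $m$ is attained at some $u$ for which the infimum defining $G(u)$ is attained.*

When $m=+\infty$, attainment is regarded as automatic, as it is in the proof of [11, Proposition 4.3]. For the conjugate companion, $m=(f^*\square A^*g^*)(0)$ and $(FRC)$ is the condition $(FRC)_A$ of [11].

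COROLLARY 3.4. *Condition $(FRC)$ holds if and only if $0\in S$.*

*Proof.* Grouping the points $w$ by the value of $A^\sharp w$ gives $m=\inf\psi_0$, and $m>-\infty$ by (2.4). On a fiber $\{w:A^\sharp w=u\}$ with $f^\sharp(-u)$ finite, $\psi_0$ and $g^\sharp$ differ by a real constant. So for finite $m$, the attainment requirement says exactly that $\psi_0$ has a minimizer. For $m=+\infty$, every point is a minimizer. In both cases $(FRC)$ says that $\psi_0$ has a minimum not exceeding $h^*(0)$. By (2.4) and (2.5), this means $0\in S$. □

For the conjugate companion this is [11, Theorem 4.4]. Since $(f+p)^*=f^*(\cdot-p)$, the triple $(f+p,g,A)$ satisfies $(FRC)_A$ exactly when $-p\in S$. Hence $(CC)_A$ holds if and only if all these triples satisfy $(FRC)_A$, which is [11, Theorem 4.5].

**4. Stable total Fenchel duality.** Total duality is the case in which both non-strict inequalities of (2.4) are equalities. The first is an equality exactly when $x$ solves $(P_p)$, that is, when $p\in\partial h(x)$. Define

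$$\partial^\sharp f(x):=\{u:\Delta_f(x,u)=0\},\qquad \partial^\sharp g(y):=\{w:\Delta_g(y,w)=0\}.$$

The following formula needs no regularity condition.

THEOREM 4.1. *For each $x\in\operatorname{dom}h$,*

$$(4.1)\qquad \partial^\sharp f(x)+A^\sharp\partial^\sharp g(Ax)=S\cap\partial h(x).$$

*Proof.* A point $p$ lies in the left side exactly when, for some $w$, both nonnegative terms on the right of (2.3) vanish. This means $\psi_p(w)=\langle p,x\rangle-h(x)$. By (2.4), such a $w$ exists if and only if $p\in\partial h(x)$ and $p\in S$. □

COROLLARY 4.2 ([11, Theorems 5.1 and 5.2]). *Under the assumptions of Theorem 3.2, let $x_0\in\operatorname{dom}h$. The Moreau–Rockafellar formula*

$$(4.2)\qquad \partial(f+g\circ A)(x_0)=\partial f(x_0)+A^*\big(Y_A^*\cap\partial g(Ax_0)\big)$$

*holds if and only if total duality holds at every $p$ for which $x_0$ solves $(P_p)$. It holds at all points of $\operatorname{dom}h$ if and only if total duality holds at every $p$ for which $(P_p)$ has an optimal solution.*

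*Proof.* By (4.1) for the conjugate companion, (4.2) says that $\partial h(x_0)\subseteq S$. This is the first assertion. Letting $x_0$ vary gives the second. □

In particular, $(CC)_A$ gives $S=X^*$ and so implies (4.2) throughout $\operatorname{dom}h$. This is [11, Proposition 3.11].

**5. Converse Fenchel duality.** Keep the assumptions of Theorem 3.2, and define $k:Y_A^*\to\overline{\mathbb R}$ by

$$k(y^*):=g^*(y^*)+f^*(-A^*y^*).$$

Throughout this section we assume that $k$ is proper, which is the dual feasibility assumption [11, (6.1)]. The conjugate and subdifferential of $k$ are taken in the pairing of $Y_A^*$ with $Y$. For $q\in Y$, consider

$$(5.1)\qquad (CP_q)\quad\inf_{x\in X}\{f(x)+g(q+Ax)\},$$

$$(5.2)\qquad (CD_q)\quad\sup_{y^*\in Y_A^*}\{\langle y^*,q\rangle-k(y^*)\}.$$

Let $T$ be the set of $q$ for which these values agree and $(CP_q)$ has an optimal solution.

The key observation is that

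$$(5.3)\qquad (g,f,-A)\ \text{ is a companion of }\ (g^*|_{Y_A^*},\,f^*,\,-A^*).$$

Here $Y_A^*$ is paired with $Y$, and $X^*$ with $X$. Condition (2.1) is the definition of $A^*$, and (2.2) consists of the same two Young inequalities as before. The objects of sections 2–4 become the following.

| General object | Its value for (5.3) |
|---|---|
| $h$ | $k$ |
| $\psi_q$ | $x\mapsto g(q+Ax)+f(x)$ |
| $(P_q)$, $(D_q)$ | $(CD_q)$, $(CP_q)$, with signs reversed |
| $S$ | $T$ |
| $K$ | $\operatorname{epi}g+((-A)\times\mathrm{id}_{\mathbb R})(\operatorname{epi}f)$ |
| $m$ | $(g\square(-A)f)(0)$ |
| $\partial^\sharp f$, $\partial^\sharp g$ | $(\partial g)^{-1}$, $(\partial f)^{-1}$ |

Here $(\partial f)^{-1}(u):=\{x:u\in\partial f(x)\}$, and likewise for $g$. Condition $(FRC)$ for (5.3) is the *converse* $(FRC)_A$ of [11, Definition 6.2].

THEOREM 5.1. *Under the assumptions of Theorem 3.2, and with $k$ proper, the following assertions hold.*

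(i) *$T=Y$ if and only if the converse $(CC)_A$ holds, that is,*

$$\operatorname{epi}k^*\subseteq\operatorname{epi}g+((-A)\times\mathrm{id}_{\mathbb R})(\operatorname{epi}f).$$

(ii) *$0\in T$ if and only if the converse $(FRC)_A$ holds.*

(iii) *For $y_0^*\in\operatorname{dom}k$, the formula*

$$(5.4)\qquad \partial k(y_0^*)=(\partial g)^{-1}(y_0^*)-A\big((\partial f)^{-1}(-A^*y_0^*)\big)$$

*holds if and only if $q\in T$ for every $q$ such that $y_0^*$ solves $(CD_q)$.*

*Proof.* Apply Theorem 3.1, Corollary 3.4, and Theorem 4.1 to (5.3). The last of these shows that the right side of (5.4) equals $T\cap\partial k(y_0^*)$, and $q\in\partial k(y_0^*)$ means that $y_0^*$ solves $(CD_q)$. □

Assertions (i) and (ii) are [11, Theorems 6.6 and 6.4]. Letting $y_0^*$ vary in (iii) shows that (5.4) holds throughout $\operatorname{dom}k$ exactly when $T$ contains every $q$ for which $(CD_q)$ has an optimal solution.

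*Remark 5.1.* In [11, Theorems 6.9 and 6.10], assertion (iii) and its global form are stated with

$$(5.5)\qquad \partial k(y_0^*)=\partial g^*(y_0^*)-A\,\partial f^*(-A^*y_0^*)$$

in place of (5.4). A proper lsc convex function equals its biconjugate [14, Theorem 2.3.3]. For such $f$ and $g$, therefore, $\partial f^*=(\partial f)^{-1}$ and $\partial g^*=(\partial g)^{-1}$, and the two formulas coincide.

In general, $(\partial f)^{-1}\subseteq\partial f^*$ and $(\partial g)^{-1}\subseteq\partial g^*$. Adding subgradient inequalities also shows that the right side of (5.5) is contained in $\partial k(y_0^*)$. So (5.4) implies (5.5). Hence (5.5) is still necessary for the duality property in (iii), and it follows from the converse $(CC)_A$, as stated in [11, Proposition 6.12]. Without lower semicontinuity it is not sufficient.

*Example 5.1.* Take $X=Y=\mathbb R$, $A=\mathrm{id}$, $g=0$, and

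$$f(x)=\begin{cases}x,&x>0,\\+\infty,&x\le0.\end{cases}$$

Both functions are proper and convex. The conjugate $f^*$ is the indicator function of $(-\infty,1]$, while $g^*$ and $k$ are both the indicator function of $\{0\}$. Thus

$$\partial k(0)=\partial g^*(0)=\mathbb R,\qquad \partial f^*(0)=\{0\},$$

and (5.5) holds at $y_0^*=0$, the only point of $\operatorname{dom}k$. This point solves $(CD_0)$. However, $(CP_0)$ is the problem $\inf_{x>0}x$, which has no optimal solution.

So [11, Theorems 6.9 and 6.10 and Corollary 6.11] fail as printed for functions that are not lsc, and Theorem 5.1(iii) gives the correction. In this example (5.4) fails, as it should, because $(\partial f)^{-1}(0)=\emptyset$.
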